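\documentclass[a4paper]{amsart}

\usepackage{amsmath, amssymb, amsthm, bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfe}{\bm{e}}
\newcommand{\bft}{\bm{t}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfV}{\bm{V}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfZ}{\bm{Z}}
\newcommand{\bfg}{\bm{\gamma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title[Exceedance Counts of Every Order]{Conditional Distribution of Exceedance Counts of Every Order: Extended Fragility Index without Tail Equivalence}
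\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $N_s$ count the components of a random vector that exceed a threshold $s$. Falk and Tichy found the limit distribution of $N_s$, given $N_s\ge1$, when the copula is attracted to an extreme value distribution and the marginal tails have finite limiting ratios to one of them. Given $N_s\ge m$ with $m\ge2$, their formula can turn into $0/0$. For every $m$, every domain of attraction and arbitrary margins with a common upper endpoint that carries no atom, we determine the exact set of possible accumulation points of the conditional distribution. This yields a necessary and sufficient condition for convergence throughout a domain of attraction and contains their theorem. For Archimax copulas generated by a Laplace transform we prove convergence for all $m$ under a comparability condition that does not involve the angular measure. For extreme value copulas the condition is sharp: a class of margins gives convergence for all such copulas, dimensions and $m$ if and only if every product of integer powers of its tails has a limit in $[0,\infty]$. With an extreme value copula and tail equivalent margins, the limit is the Falk--Tichy formula with the $D$-norm raised to a covering number.
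\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $\bfX=(X_1,\dots,X_d)$ be a random vector (rv) with copula $C$ and marginal distribution functions (df) $F_1,\dots,F_d$, and let $N_s$ be the number of indices $i$ with $X_i>s$. We assume throughout that the margins have a common upper endpoint $\omega^*\le\infty$ and no atom there, that is,
\begin{equation}\label{eqn:standing}
t_i(s):=1-F_i(s)>0\quad(s<\omega^*),\qquad \lim_{s\uparrow\omega^*}t_i(s)=0,\qquad 1\le i\le d.
\end{equation}
A component with a smaller endpoint would not contribute to $N_s$ for large $s$ and could be deleted. If the limits
\[
p_k^{(m)}:=\lim_{s\uparrow\omega^*}P(N_s=k\mid N_s\ge m),\qquad m\le k\le d,
\]
exist, we call them the \textit{asymptotic conditional distribution of exceedance counts} (ACDEC) \textit{of order} $m$. Its mean is the \textit{extended fragility index}
\[
FI(m)=\lim_{s\uparrow\omega^*}E(N_s\mid N_s\ge m),
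\]
and $FI(1)$ is the fragility index of \cite{geluk}.

Falk and Tichy obtained the ACDEC of order $1$ for copulas in the domain of attraction of an extreme value distribution (EVD) $G$, written $C\in D(G)$. They treated identical margins in \cite{ft1}. The main theorem of \cite{ft2} covers margins for which there is an index $\kappa$ with
\begin{equation}\label{cond:C}\tag{C}
\lim_{s\uparrow\omega^*}t_i(s)/t_\kappa(s)=\gamma_i\in[0,\infty),\qquad 1\le i\le d.
\end{equation}
This also gives the order $m$, provided that $\sum_{k\ge m}p_k^{(1)}>0$. They characterized the vanishing of this sum, but did not determine $FI(m)$ in that case. The sum vanishes for all $m\ge 2$ under tail independence, and for every $C\in D(G)$ once $m$ exceeds the number of positive $\gamma_i$.

An extension to blocks of components is in \cite{ferreira}. The work closest to ours is that of Gan and Xia \cite{ganxia}. They showed by examples that existence for one order does not imply existence for a neighboring order. For stationary sequences with a compound Poisson limit, and under a uniformity assumption, they expressed the limit as $d\to\infty$ through the smallest convolution power of the cluster size distribution that reaches $m$. The same principle of using as few large shocks as possible governs random linear functions of regularly varying vectors \cite{dfk}. Joint tails of smaller order are also known for Archimedean copulas \cite{cs, huajoe} and for Gaussian copulas \cite{df1, df2}.

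In Section \ref{sec:acdec} we keep the assumption $C\in D(G)$, drop condition \eqref{cond:C} and admit every $m$. Theorem \ref{thm:acdec} identifies the possible accumulation points of the conditional distribution as an explicit union of polytopes, and shows that a single copula in $D(G)$ attains them all. We can thus say exactly when $C\in D(G)$ guarantees an ACDEC of order $m$. The theorem of \cite{ft2} is a special case.

Where this guarantee fails, more has to be known about the copula. Section \ref{sec:archimax} treats Archimax copulas generated by a Laplace transform, which include all extreme value copulas. Under a comparability condition on the margins and the Laplace transform, the ACDEC of every order exists, whatever the angular measure. The condition holds, for instance, for any combination of Pareto, Weibull, normal and lognormal margins, if the mixing variable has all moments or a power tail. We show that it is necessary for the class of extreme value copulas as a whole. For other Archimax copulas we prove only its sufficiency.

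In Section \ref{sec:fi} we compute $FI(m)$ for these copulas when the margins are of the same order. The formula of \cite{ft2} turns out to be the first member of a sequence of formulas indexed by a covering number.

\section{ACDEC of Order $m$}\label{sec:acdec}

Put $[d]:=\set{1,\dots,d}$ and $\bft(s):=(t_1(s),\dots,t_d(s))$. By Sklar's theorem we may take $X_i=F_i^{-1}(1-V_i)$, where $\bm1-\bfV$ has df $C$. Then
\[
N_s=\abs{S(\bft(s))},\qquad\text{where}\quad S(\bfy):=\set{i:V_i<y_i}.
\]
We denote by $\pi_s$ the distribution of $N_s$ given $N_s\ge m$, whenever this event has positive probability.

We use two standard facts, see \cite{abf, fhr}. An EVD with standard negative exponential margins has the form $G(\bfx)=\exp(-\norm{\bfx}_D)$, $\bfx\le\bm0$, with a $D$-\textit{norm} $\norm{\bfx}_D=E(\max_i\abs{x_i}Z_i)$. Its \textit{generator} $\bfZ$ can be chosen bounded, with $Z_i\ge0$ and $E(Z_i)=1$. Moreover, $C\in D(G)$ if and only if
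\begin{equation}\label{eqn:doa}
P(S(\bfy)\ne\emptyset)=\norm{\bfy}_D+o(\norm{\bfy}_D)\qquad\text{as }\bfy\to\bm0\text{ in }[0,1]^d.
\end{equation}

Call a nonempty set $A\subset[d]$ a \textit{face} if $E(\min_{i\in A}Z_i)>0$, and an $m$-\textit{face} if also $\abs A=m$. Singletons are faces, and so are nonempty subsets of faces. For $\bfy\in[0,\infty]^d$ write $y_A:=\min_{i\in A}y_i$. If $y_A<\infty$, put
\begin{align*}
w_{\bfy}(A)&:=E\Big(\big(\min_{i\in A}y_iZ_i-\max_{j\notin A}y_jZ_j\big)^+\Big)\\
&\phantom{:}=\int_0^\infty P\big(\set{i:y_iZ_i>u}=A\big)\,du,
\end{align*}
with the conventions $\infty\cdot0=0$ and $\max\emptyset=0$. For finite $\bfy$ these are the known weights of the limiting exceedance set, cf.\ \cite{jns, strokorb}. Infinite coordinates will account for margins of different orders.

\begin{lem}\label{lem:weights}
\begin{itemize}
\item[(i)] The function $\bfy\mapsto w_{\bfy}(A)$ is continuous and homogeneous of degree one on $\set{\bfy\in[0,\infty]^d:y_A<\infty}$. It is bounded by $y_A$, and it vanishes unless $A$ is a face.
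\item[(ii)] For $y_K<\infty$ and for finite $\bfy$, respectively,
\[
\sum_{A\supset K}w_{\bfy}(A)=E\Big(\min_{i\in K}y_iZ_i\Big),\qquad
\sum_{A\cap T\ne\emptyset}w_{\bfy}(A)=\Big\Vert\sum_{i\in T}y_i\bfe_i\Big\Vert_D,
\]
where $\bfe_i$ is the $i$-th unit vector.
\item[(iii)] If $C\in D(G)$, $0<\tau_n\to0$ and $\bfy_n\to\bfy\in[0,\infty)^d$, then we have $P(S(\tau_n\bfy_n)=A)/\tau_n\to w_{\bfy}(A)$ for $A\neq\emptyset$.
\end{itemize}
\end{lem}

\begin{proof}
For fixed $z\ge0$ the map $y\mapsto yz$ is continuous on $[0,\infty]$. The integrand in the first expression for $w_{\bfy}(A)$ is at most $y_iZ_i$ for each $i\in A$. Dominated convergence gives the continuity, and the rest of (i) is immediate. Summation of the second expression gives (ii).

By \eqref{eqn:doa}, $P(S(\tau_n\bfy_n)\cap T\ne\emptyset)/\tau_n$ tends to $\norm{\sum_{i\in T}y_i\bfe_i}_D$. By inclusion and exclusion, a function on the nonempty subsets of $[d]$ is a fixed linear transform of its sums over $\set{A:A\cap T\ne\emptyset}$, $T\subset[d]$. Hence (iii) follows from (ii).
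\end{proof}

The last argument and continuity show that weights and faces depend on the $D$-norm only. The appropriate scale for $m$ exceedances is
\[
\rho_m(s):=\max\set{t_K(s):K\text{ is an }m\text{-face}}.
\]
Let $\Gamma_m$ be the set of accumulation points of $\bft(s)/\rho_m(s)$ in the compact space $[0,\infty]^d$ as $s\uparrow\omega^*$. If there is no $m$-face, then $\rho_m=0$ and $\Gamma_m=\set{(\infty,\dots,\infty)}$. For $\bfg\in\Gamma_m$ put
\[
H=H(\bfg):=\set{i:\gamma_i=\infty},\qquad \cW=\cW(\bfg):=\set{A\not\subset H:w_{\bfg}(A)>0}.
\]
If an $m$-face exists, then the maximum of $\gamma_K$ over all $m$-faces $K$ equals $1$, and so $\cW$ contains a set with at least $m$ elements by Lemma \ref{lem:weights}(ii). In any case, $H$ contains no face with $m$ or more elements.

Provided that an $m$-face exists, we call $\bm b=(b_m,\dots,b_d)$ \textit{admissible} if
\[
b_k=\sum_{A\in\cW}w_{\bfg}(A)\,q_A(k),\qquad m\le k\le d,
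\]
where each $q_A$ is a probability distribution on $\set{\abs A,\dots,\abs{A\cup H}}$. Such a vector is nonzero. Let $\cP_m(\bfg)$ be the convex hull of the distributions $\bm b/\sum_kb_k$, with $\bm b$ admissible, and of the point masses $\delta_k$, $m\le k\le\abs H$. Finally, put
\[
\cP_m:=\bigcup_{\bfg\in\Gamma_m}\cP_m(\bfg).
\]
If there is no $m$-face, then $\cP_m$ consists of all distributions on $\set{m,\dots,d}$.

\begin{lem}\label{lem:upper}
Let $C\in D(G)$, suppose that an $m$-face exists, and let $s_n\uparrow\omega^*$ satisfy $\bft(s_n)/\rho_m(s_n)\to\bfg$. Then $P(N_s\ge m)>0$ for all $s<\omega^*$, and each accumulation point of $(\pi_{s_n})$ lies in $\cP_m(\bfg)$.
\end{lem}

\begin{proof}
Write $\rho=\rho_m(s_n)$ and $S_n=S(\bft(s_n))$. For $M>0$ define $S_n^M$ like $S_n$, but with $t_i(s_n)$ replaced by $\min(t_i(s_n),M\rho)$ for $i\in H$. Then
\[
S_n^M\subset S_n\subset S_n^M\cup H.
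\]
By Lemma \ref{lem:weights}(iii) and (i), we have $\lim_{M\to\infty}\lim_{n\to\infty}P(S_n^M=A)/\rho=w_{\bfg}(A)$ for $A\not\subset H$. A diagonal argument provides numbers $M_n$ with $P(S_n^{M_n}=A)/\rho\to w_{\bfg}(A)$ for all these $A$.

Every subsequence has a further subsequence along which, for each $A\in\cW$, the distribution of $\abs{S_n}$ given $S_n^{M_n}=A$ converges. The limit $q_A$ lives on $\set{\abs A,\dots,\abs{A\cup H}}$. Along this subsequence,
\[
P(\abs{S_n}=k,\,S_n\not\subset H)/\rho\to b_k,\qquad m\le k\le d,
\]
with $\bm b$ admissible. As $P(N_s\ge m)$ is nonincreasing in $s$, it is positive for all $s<\omega^*$. Now $\pi_{s_n}$ is a mixture of two distributions, according to whether $S_n\not\subset H$ or $S_n\subset H$. The first tends to $\bm b/\sum_kb_k$. The second, if present, lives on $\set{m,\dots,\abs H}$.
\end{proof}

The next lemma shows that nothing more can be deduced from $C\in D(G)$. We perturb a generalized Pareto copula at a sparse sequence of levels. A different construction of copulas along a sequence of scales can be found in \cite{hummel}.

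\begin{lem}\label{lem:lower}
Given $G$, $m$ and the margins, there is $C\in D(G)$ such that $P(N_s\ge m)>0$ for all $s<\omega^*$ and every $p\in\cP_m$ is an accumulation point of $\pi_s$ as $s\uparrow\omega^*$.
\end{lem}

\begin{proof}
Let $c>1$ be a bound for the $Z_i$, and let $U$ be uniform on $(0,1)$ and independent of $\bfZ$. Put $V_i^0:=U/Z_i$ if $U<Z_i/c$. Otherwise let $V_i^0$ be an independent uniform variable on $(1/c,1)$. Then $V_i^0$ is uniform on $(0,1)$, and $S^0(\bfy):=\set{i:V_i^0<y_i}$ satisfies
\begin{equation}\label{eqn:gpd}
P(S^0(\bfy)=A)=w_{\bfy}(A),\qquad A\ne\emptyset,\quad\bfy\in[0,1/c]^d.
\end{equation}
In particular, $S^0$ satisfies \eqref{eqn:doa}. We assume that the probability space carries a further sequence of independent uniform variables for the randomizations below.

\textit{Step 1: one level.} Fix $p\in\cP_m(\bfg)$ and $\varepsilon\in(0,1)$. We claim that there are levels $s$ arbitrarily close to $\omega^*$, each with a number $\eta>0$ and a random set $B\subset[d]$, such that the following holds for $\bft=\bft(s)$.
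\begin{itemize}
\item[(a)] $P(i\in B)\le\varepsilon t_i$ for all $i$.
\item[(b)] Whenever $t_i-P(i\in B)\le y_i\le t_i$ for all $i$, the count $N':=\abs{S^0(\bfy)\cup B}$ satisfies $P(N'\ge m)\ge\eta$, and its distribution given $N'\ge m$ is within total variation distance $\varepsilon$ of $p$.
\end{itemize}

If there is no $m$-face, then $\abs{S^0(\bft)}<m$ a.s. Put $\eta:=\varepsilon\min_it_i$, and choose disjoint subevents of $\set{S^0(\bft)=\emptyset}$ with probabilities $p_k\eta$, $m\le k\le d$. Let $B=\set{1,\dots,k}$ on the $k$-th of them and $B=\emptyset$ elsewhere. Then (a) and (b) hold.

Now let an $m$-face exist. The admissible vectors form a convex set, and hence so do their normalizations. After an arbitrarily small change of $p$ we may therefore assume that $p$ is proportional to $\bm b+\bm b'$, where $\bm b$ is admissible, $\bm b'\ge\bm 0$ and $b_k'=0$ for $k>\abs H$. Write $\rho=\rho_m(s)$ and let $s\uparrow\omega^*$ along a sequence with $\bft/\rho\to\bfg$.

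If $S^0(\bft)=A\in\cW$, draw $k$ from $q_A$ and let $B$ consist of $k-\abs A$ elements of $H\setminus A$. On disjoint subevents of $\set{S^0(\bft)=\emptyset}$ with probabilities $b_k'\rho$, let $B$ consist of $k$ elements of $H$. Elsewhere put $B=\emptyset$. By \eqref{eqn:gpd} and Lemma \ref{lem:weights}(i),
\[
P(S^0(\bft)=A)=\rho\,(w_{\bfg}(A)+o(1)),\qquad A\not\subset H.
\]
Thus $B\subset H$ and $P(B\ne\emptyset)=O(\rho)=o(t_i)$ for $i\in H$, which gives (a).

Let $\bft^-$ arise from $\bft$ by halving the coordinates in $H$. Eventually, every $\bfy$ in (b) satisfies $\bft^-\le\bfy\le\bft$. The events $\set{S^0(\bft)\not\subset H}$ and $\set{S^0(\bft^-)\not\subset H}$ coincide, and $\bft^-/\rho\to\bfg$ as well. Consequently,
\[
P\big(S^0(\bft)\not\subset H,\ S^0(\bft^-)\ne S^0(\bft)\big)\le\sum_{A\not\subset H}\abs A\big(w_{\bft}(A)-w_{\bft^-}(A)\big)=o(\rho).
\]
If $\emptyset\ne S^0(\bft)\subset H$, then $B=\emptyset$ and $S^0(\bft)$ is a.s.\ a face in $H$, so that $N'<m$. If $S^0(\bft)=\emptyset$, then $N'=\abs B$. Altogether, $P(N'=k)=\rho\,(b_k+b_k'+o(1))$ for $k\ge m$, uniformly in $\bfy$. This proves (b).

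\textit{Step 2: all levels.} Choose a sequence in $\cP_m$ that accumulates at every point of $\cP_m$. Apply Step 1 to its $n$-th term with $\varepsilon_n:=2^{-n-1}$, obtaining $s_n$, $\eta_n$ and $B_n$. Writing $t_{n,i}:=t_i(s_n)$, we can arrange recursively that $s_n\uparrow\omega^*$ and
\begin{equation}\label{eqn:sparse}
\max_it_{n+1,i}\le\varepsilon_n\min\big(\eta_n,\min_it_{n,i}\big).
\end{equation}
By (a), $\Delta_{n,i}:=\sum_{l\ge n}P(i\in B_l)\le2\varepsilon_nt_{n,i}$. In particular, a.s.\ only finitely many $B_l$ are nonempty. With an independent $\xi$, uniform on $(1/4,1/2)$, put
\[
W_i:=\min\big(\set{V_i^0}\cup\set{\xi t_{l,i}:l\ge1,\ i\in B_l}\big).
\]
The df $Q_i$ of $W_i$ is continuous, so $V_i:=Q_i(W_i)$ is uniform on $(0,1)$. Let $C$ be the df of $\bm1-\bfV$.

For $n\ge2$ and $0<y\le t_{n-1,i}/4$, the terms with $l<n$ do not affect the event $\set{W_i<y}$. Hence
\begin{equation}\label{eqn:Q}
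y\le Q_i(y)\le y+\Delta_{n,i}.
\end{equation}
If also $y\ge t_{n,i}/4$, then $\Delta_{n,i}\le8\varepsilon_ny$. It follows that $Q_i(y)=y+o(y)$ as $y\downarrow0$. The events $\set{V_i<y}=\set{W_i<Q_i^{-1}(y)}$ and $\set{V_i^0<y}$ both have probability $y$ and lie in $\set{W_i<y}$. Their symmetric difference thus has probability $o(y)$. So \eqref{eqn:doa} carries over from $S^0$ to $S$, and $C\in D(G)$.

Put $y_{n,i}:=Q_i^{-1}(t_{n,i})$ for $n\ge 2$. By \eqref{eqn:sparse} and \eqref{eqn:Q},
\[
t_{n,i}/2\le t_{n,i}-\Delta_{n,i}\le y_{n,i}\le t_{n,i}\le t_{n-1,i}/4,
\]
and therefore $S(\bft(s_n))=S^0(\bfy_n)\cup\bigcup_{l\ge n}B_l$. The numbers
\[
y'_{n,i}:=\max\big(y_{n,i},\,t_{n,i}-P(i\in B_n)\big)
\]
meet the requirement in (b) and exceed $y_{n,i}$ by at most $\Delta_{n+1,i}$. Thus $S(\bft(s_n))=S^0(\bfy_n')\cup B_n$ outside an event of probability at most $2\sum_i\Delta_{n+1,i}\le d\varepsilon_n\eta_n$. By (b), $P(N_{s_n}\ge m)>0$ for large $n$, and $\pi_{s_n}$ is within distance $O(\varepsilon_n)$ of the $n$-th term of our sequence.
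\end{proof}

Together, Lemmas \ref{lem:upper} and \ref{lem:lower} prove our first main result.

\begin{thm}[ACDEC of order $m$]\label{thm:acdec}
Fix an EVD $G$, an order $1\le m\le d$ and arbitrary margins satisfying \eqref{eqn:standing}. For every $C\in D(G)$, all accumulation points of $\pi_s$ as $s\uparrow\omega^*$ belong to $\cP_m$. For some $C\in D(G)$, the set of accumulation points equals $\cP_m$.

In particular, for $m<d$, the ACDEC of order $m$ exists for every $C\in D(G)$ if and only if $\cP_m$ is a singleton.
\end{thm}

The criterion can be read off from $H$ and $\cW$. Let $(\bfg\bfZ)_{[j]}$ denote the $j$-th largest of $\gamma_1Z_1,\dots,\gamma_dZ_d$.

\begin{prop}\label{prop:singleton}
Let $m<d$ and $\bfg\in\Gamma_m$. Then $\cP_m(\bfg)$ is a singleton if and only if $\abs H<m$ and at least one of the following conditions holds:
\begin{itemize}
\item[(i)] every $A\in\cW$ with $\abs{A\cup H}\ge m$ contains $H$;
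\item[(ii)] every $A\in\cW$ satisfies $\abs{A\cup H}\le m$.
\end{itemize}
Its element $p(\bfg)$ is then given by
\begin{equation}\label{eqn:order}
\sum_{k=j}^dp_k(\bfg)=\frac{E\big((\bfg\bfZ)_{[j]}\big)}{E\big((\bfg\bfZ)_{[m]}\big)},\qquad m\le j\le d.
\end{equation}
\end{prop}

\begin{proof}
If there is no $m$-face, both sides of the equivalence are false. So let an $m$-face exist, and let $\bm b^*$ be the admissible vector with $q_A=\delta_{\abs{A\cup H}}$ for all $A$. If $\abs H\ge m$, then $b^*_m=0$, while $\delta_m\in\cP_m(\bfg)$. Hence $\cP_m(\bfg)$ is not a singleton.

Let $\abs H<m$. Under (i) there is only one admissible vector, and under (ii) all admissible vectors are multiples of $\delta_m$. The choice $q_A=\delta_{\abs A}$ gives
\[
\sum_{k\ge j}b_k=\sum_{\abs A\ge j}w_{\bfg}(A)=\int_0^\infty P\big((\bfg\bfZ)_{[j]}>u\big)\,du,
\]
and \eqref{eqn:order} follows.

If (i) and (ii) both fail, take $A\in\cW$ with $H\not\subset A$ and $k:=\abs{A\cup H}\ge m$. Modify $\bm b^*$ by putting $q_A=\delta_{k-1}$. If $k>m$, this changes the vector but not its sum. If $k=m$, it lowers $b_m^*$ and keeps the other coordinates, which are not all zero because (ii) fails. In both cases the normalized vector changes.
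\end{proof}

\begin{cor}\label{cor:each}
Let $C\in D(G)$ and $m<d$. Suppose that $m=1$ or that $\min_{i\le d}Z_i>0$ a.s. Then the ACDEC of order $m$ exists if and only if $p(\bfg)$ in \eqref{eqn:order} is the same for all $\bfg\in\Gamma_m$. This is the case if all ratios $t_i/t_j$ have limits in $[0,\infty]$. Whenever the ACDEC exists, it equals $p(\bfg)$, and
\[
FI(m)=m+\sum_{j=m+1}^d\frac{E\big((\bfg\bfZ)_{[j]}\big)}{E\big((\bfg\bfZ)_{[m]}\big)}.
\]
\end{cor}

\begin{proof}
For $m=1$ we have $\rho_1=\max_it_i$ and $H=\emptyset$. If all $Z_i$ are positive, then every nonempty set is a face, so $\abs H<m$, and every $A\in\cW$ contains $H$. In both cases $\cP_m(\bfg)=\set{p(\bfg)}$. By Lemma \ref{lem:upper}, the accumulation points of $\pi_s$ are exactly the $p(\bfg)$, $\bfg\in\Gamma_m$. If all ratios converge, then so does $t_i/\rho_m=\min_K\max_{j\in K}t_i/t_j$, where $K$ runs through the $m$-faces.
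\end{proof}

Condition \eqref{cond:C} says that $\Gamma_1$ is a singleton, so the case $m=1$ contains the theorem of \cite{ft2}. For the $L_1$-norm, $p(\bfg)=\delta_1$ and \eqref{cond:C} is not needed. For the maximum-norm and continuous margins it is necessary: here $\Gamma_1$ is connected, and $p(\bfg)$ determines $\bfg$ up to a permutation. For a positive generator, the corollary also covers the orders $m$ beyond the number of positive limits in \eqref{cond:C}.

\begin{exam}[Marshall--Olkin $D$-norm]
Take $\norm\cdot_D=\vartheta\norm\cdot_1+(1-\vartheta)\norm\cdot_\infty$ with $0<\vartheta<1$, and let $d=3$, $m=2$, $t_2=t_3=o(t_1)$. Then $\bfg=(\infty,1,1)$, and $\cW$ consists of $\set2$, $\set3$, $\set{1,2,3}$ with weights $\vartheta$, $\vartheta$, $1-\vartheta$. The admissible vectors are those with $0\le b_2\le2\vartheta$ and $b_3=1-\vartheta$. The possible accumulation points of $E(N_s\mid N_s\ge2)$ within $D(G)$ thus fill the interval $[2+(1-\vartheta)/(1+\vartheta),\,3]$.
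\end{exam}

\section{Extreme Value and Archimax Copulas}\label{sec:archimax}

Let $\Theta$ be a random variable with values in $(0,\infty)$, and put $\psi(x):=E(e^{-x\Theta})$. From now on $\bfX$ has the \textit{Archimax copula}
\begin{equation}\label{eqn:archimax}
C(\bm u)=\psi\Big(\norm{\big(\psi^{-1}(u_1),\dots,\psi^{-1}(u_d)\big)}_D\Big)
\end{equation}
with an arbitrary $D$-norm, see \cite{cfgn}. The choice $\Theta=1$ gives all extreme value copulas, and the $L_1$-norm gives Archimedean copulas. Weights and faces now refer to the norm in \eqref{eqn:archimax}, and no domain of attraction condition is imposed.

Put $x_i=x_i(s):=\psi^{-1}(F_i(s))$. These numbers are positive and tend to zero as $s\uparrow\omega^*$. Given $\Theta$, let the random family $\cR$ contain each face $A$ independently with probability $1-\exp(-\Theta w_{\bfx}(A))$. By Lemma \ref{lem:weights}(ii), the union $\bigcup\cR$ misses a set $T$ with probability
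\[
\psi\Big(\Big\Vert\sum_{i\in T}x_i\bfe_i\Big\Vert_D\Big)=P(X_i\le s,\,i\in T).
\]
So $\bigcup\cR$ is distributed like $\set{i:X_i>s}$, and we may take $N_s=\abs{\bigcup\cR}$. For $\Theta=1$ this is the shock representation of extremal coefficients, cf.\ \cite{strokorb}.

The probabilities of joint shocks are given by
\[
\Phi(y_1,\dots,y_n):=E\Big(\prod_{j=1}^n\big(1-e^{-\Theta y_j}\big)\Big).
\]
By concavity,
\begin{equation}\label{eqn:concave}
\min(1,\lambda)\le\frac{1-e^{-\lambda y}}{1-e^{-y}}\le\max(1,\lambda),\qquad\lambda,y>0.
\end{equation}
Hence $\Phi$ changes by a factor $1+o(1)$ if each of its arguments does. Our comparability condition reads as follows. It involves the margins and $\Theta$, but not the $D$-norm.
\begin{itemize}
\item[(A)] As $s\uparrow\omega^*$, each ratio $x_i/x_j$ has a limit in $[0,\infty]$, and so has the ratio of any two functions of the form $\Phi(c_1x_{i_1},\dots,c_nx_{i_n})$, with $n\ge1$, indices $i_1,\dots,i_n\in[d]$ and constants $c_1,\dots,c_n>0$.
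\end{itemize}

Under (A) the vector $\bfx/x_A$ converges in $[0,\infty]^d$. By Lemma \ref{lem:weights}(i), the limit
\[
v(A):=\lim_{s\uparrow\omega^*}w_{\bfx}(A)/x_A\in[0,1]
\]
exists. Let $\cA$ be the family of faces with $v(A)>0$. Call a family $\cF$ of faces an $m$-\textit{cover} if $\abs{\bigcup\cF}\ge m$, and put
\[
\sigma_m=\sigma_m(s):=\max\set{\Phi(x_A,\,A\in\cF):\cF\text{ is an }m\text{-cover}}.
\]
We have no control over the exact order of $w_{\bfx}(A)$ for $A\notin\cA$. The point of the next lemma is that these faces do not matter, even when $\Theta$ is large enough for them to occur.

\begin{lem}\label{lem:covers}
Under condition {\rm(A)} we have $\liminf_{s\uparrow\omega^*}P(N_s\ge m)/\sigma_m>0$ and
\[
P\Big(N_s\ge m,\ \bigcup\cR\ne\bigcup(\cR\cap\cA)\Big)=o(\sigma_m).
\]
\end{lem}

\begin{proof}
For a face $A$ put $\lambda_A:=E(\min_{i\in A}Z_i)\in(0,1]$. By Lemma \ref{lem:weights}(ii) and \eqref{eqn:concave}, the event that some member of $\cR$ contains $A$ has, given $\Theta$, probability at least
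\[
1-e^{-\Theta\lambda_Ax_A}\ge\lambda_A\big(1-e^{-\Theta x_A}\big).
\]
These events are increasing in $\cR$, and increasing events are positively correlated under a product measure \cite{harris}. Every $m$-cover $\cF$ therefore satisfies
\[
P(N_s\ge m)\ge\Phi(x_A,\,A\in\cF)\prod_{A\in\cF}\lambda_A,
\]
which proves the first assertion.

On the event in the second assertion, $\cR$ equals an $m$-cover $\cF$ with the following property: some $A_0\in\cF\setminus\cA$ has an element $i$ that lies in no member of $\cF\cap\cA$. Fix such $\cF$, $A_0$ and $i$. We have $\sum_{A\ni i}w_{\bfx}(A)=x_i$, and the faces outside $\cA$ contribute $o(x_i)$ to this sum. The faces in $\cA$ that contain $i$ thus eventually have total weight at least $x_i/2\ge x_{A_0}/2$. None of them belongs to $\cF$, so
\[
P(\cR=\cF\mid\Theta)\le\Theta w_{\bfx}(A_0)\,e^{-\Theta x_{A_0}/2}\prod_{A\in\cF\setminus\set{A_0}}\big(1-e^{-\Theta x_A}\big).
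\]
Since $ye^{-y/2}\le1-e^{-y}$ for $y\ge0$, we conclude that
\[
P(\cR=\cF)\le\frac{w_{\bfx}(A_0)}{x_{A_0}}\,\Phi(x_A,\,A\in\cF)=o(\sigma_m).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:archimax}
Let $\bfX$ have the copula \eqref{eqn:archimax} with an arbitrary $D$-norm, and assume condition {\rm(A)}. Then the ACDEC of every order $1\le m\le d$ exists. More precisely, the limit
\[
\varphi(\cG):=\lim_{s\uparrow\omega^*}\Phi\big(v(A)x_A,\,A\in\cG\big)/\sigma_m\in[0,1]
\]
exists for every $m$-cover $\cG\subset\cA$, and $p_k^{(m)}=b_k/\sum_{j=m}^db_j$, where
\[
b_k:=\sum_{\substack{\cF\subset\cG\subset\cA\\ \abs{\bigcup\cF}=k}}(-1)^{\abs{\cG\setminus\cF}}\varphi(\cG),\qquad \sum_{j=m}^db_j>0.
\]
\end{thm}

\begin{proof}
Each $x_A$ is asymptotically equal to $x_i$ for a fixed $i\in A$. By (A) and \eqref{eqn:concave}, the ratio defining $\varphi(\cG)$ is a minimum of finitely many ratios that converge in $[0,\infty]$. It is at most $1$, so it converges in $[0,1]$. Again by \eqref{eqn:concave},
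\[
P(\cG\subset\cR)/\sigma_m=\Phi\big(w_{\bfx}(A),\,A\in\cG\big)/\sigma_m\to\varphi(\cG).
\]
For an $m$-cover $\cF\subset\cA$, inclusion and exclusion gives
\[
P(\cR\cap\cA=\cF)=\sum_{\cG:\,\cF\subset\cG\subset\cA}(-1)^{\abs{\cG\setminus\cF}}P(\cG\subset\cR),
\]
and every $\cG$ in this sum is an $m$-cover. The second part of Lemma \ref{lem:covers} now yields $P(N_s=k)/\sigma_m\to b_k$ for $k\ge m$. The first part yields $\sum_jb_j>0$.
\end{proof}

For an extreme value copula we have $x_i\sim t_i$ and $\Phi(y_1,\dots,y_n)\sim y_1\cdots y_n$. Only the terms with $\cG=\cF$ survive, and so
\begin{equation}\label{eqn:ev}
P(N_s=k)=\sum_{\cF\subset\cA,\ \abs{\bigcup\cF}=k}\ \prod_{A\in\cF}v(A)\,t_A(s)+o(\sigma_m),\qquad m\le k\le d.
\end{equation}
The ACDEC is thus carried by the cheapest $m$-covers, where a face $A$ costs $-\log t_A(s)$. In this case we can determine exactly which classes of margins lead to convergence.

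\begin{thm}\label{thm:ev}
Let $\cM$ be a set of df that satisfy \eqref{eqn:standing} with the same $\omega^*$. The following statements are equivalent.
\begin{itemize}
\item[(i)] For all $F_1,\dots,F_l\in\cM$ and all integers $n_1,\dots,n_l$, the product $\prod_{i\le l}t_i(s)^{n_i}$ has a limit in $[0,\infty]$ as $s\uparrow\omega^*$.
\item[(ii)] Every rv, of any dimension, with an extreme value copula and margins in $\cM$ has an ACDEC of every order.
\item[(iii)] For every such rv, $FI(m)$ exists for all $m$.
\end{itemize}
\end{thm}

\begin{proof}
For $\Theta=1$, statement (i) implies (A) and hence (ii). Clearly (ii) implies (iii).

Suppose that (i) fails, and write $t^T:=\prod_{i\in T}t_i$. There are $F_1,\dots,F_n\in\cM$, not necessarily distinct, and a partition $\set{1,\dots,n}=I\cup J$ such that $t^I/t^J$ has no limit in $[0,\infty]$. Choose them with $n$ minimal. Both $I$ and $J$ are nonempty, because all $t_i$ tend to zero.

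Let $T\subset\set{1,\dots,n}$ differ from $I$ and $J$. After cancellation, each of $t^T/t^I$ and $t^T/t^J$ has fewer than $n$ factors, so both have limits. Their quotient has none. Hence either both tend to $0$ or both tend to $\infty$. Call $T$ \textit{light} in the first case and \textit{heavy} in the second.

Consider the following linear inequalities in positive unknowns $d_1,\dots,d_n$, where $d(T):=\sum_{i\in T}d_i$:
\[
d(T)<d(I)\quad\text{and}\quad d(T)<d(J)\qquad\text{for all heavy }T.
\]
They are solved by $d_i=-\log t_i(s_0)$ for $s_0$ close to $\omega^*$. Being strict and homogeneous, they also have a solution in positive integers with $d(I)\ne d(J)$. Fix one and put $m:=\min(d(I),d(J))$.

Let $Y_1,\dots,Y_n$ be independent with df $F_1,\dots,F_n$, and let $\bfX$ list each $Y_i$ exactly $d_i$ times. Then $\bfX$ has an extreme value copula, whose $D$-norm is the sum of the maximum-norms of the blocks. We have $P(\set{i:Y_i>s}=T)\sim t^T$, and $N_s=d(T)$ on this event. Apart from $I$ and $J$, only light sets satisfy $d(T)\ge m$. Therefore
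\[
E(N_s\mid N_s\ge m)=\frac{d(I)\,t^I+d(J)\,t^J}{t^I+t^J}+o(1).
\]
This has no limit, so (iii) fails.
\end{proof}

\begin{exam}[Competing covers]
Let $Y_1,Y_2,Y_3$ be independent with tails $1/s$, $1/s$ and $s^{-\alpha}$, $\alpha>1$, and put $\bfX=(Y_1,Y_2,Y_3,Y_3,Y_3)$. Condition \eqref{cond:C} holds with limits $(1,1,0,0,0)$, and $p_1^{(1)}=1$. By \eqref{eqn:ev}, $FI(2)$ equals $3$, $5/2$ or $2$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. If the tail of $Y_3$ is $s^{-2}(2+\sin\log s)$ for large $s$, then \eqref{cond:C} holds with the same limits, but $FI(2)$ does not exist.
\end{exam}

To verify (A) for a random $\Theta$ we need the behavior of $\Phi$ at arguments of different orders. For arguments of the same order, compare \cite{cs, huajoe}.

\begin{lem}\label{lem:Phi}
Let $0<y_1\le\dots\le y_n$ be functions of $s$ that tend to zero and whose ratios have limits in $[0,\infty]$. Put $y_{n+1}:=1$. If $E(\Theta^n)<\infty$, then $\Phi(y_1,\dots,y_n)\sim E(\Theta^n)\,y_1\cdots y_n$. If $P(\Theta>\theta)\sim a\theta^{-\alpha}$ as $\theta\to\infty$, with $a>0$ and $0<\alpha\le n$, then, with $q:=\lceil\alpha\rceil$ and some $c\in(0,\infty)$,
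\[
\Phi(y_1,\dots,y_n)\sim c\,y_1\cdots y_q\times
\begin{cases}
y_q^{\alpha-q},&\alpha<q,\\
1+\log(y_{q+1}/y_q),&\alpha=q.
\end{cases}
\]
\end{lem}

\begin{proof}
The function $f(\theta):=\prod_{j\le n}(1-e^{-\theta y_j})$ is increasing and bounded by $\theta^ny_1\cdots y_n$. The first assertion follows by dominated convergence.

For the second, write $\Phi=\int_0^\infty f'(\theta)P(\Theta>\theta)\,d\theta$ and put $\Phi^*:=\alpha a\int_1^\infty f(\theta)\theta^{-\alpha-1}\,d\theta$. For fixed $\theta_0\ge1$, the range $\theta\le\theta_0$ contributes $O(y_1\cdots y_n)$ to $\Phi$, and integration by parts gives
\[
\int_{\theta_0}^\infty f'(\theta)\,a\theta^{-\alpha}\,d\theta=\Phi^*+O(y_1\cdots y_n).
\]
As $\alpha\le n$, Fatou's lemma shows that $\Phi^*/(y_1\cdots y_n)\to\infty$. Since $\theta_0$ is arbitrary, $\Phi\sim\Phi^*$.

With $z_j:=y_j/y_q$, the substitution $\theta=u/y_q$ yields
\begin{gather*}
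\Phi^*=\alpha a\,y_1\cdots y_q\,y_q^{\alpha-q}\int_{y_q}^\infty h(u)\,u^{-\alpha-1}\,du,\\
h(u):=\prod_{j\le q}\frac{1-e^{-uz_j}}{z_j}\prod_{q<j\le n}\big(1-e^{-uz_j}\big).
\end{gather*}
The function $h$ converges pointwise to a positive limit, and
\begin{equation}\label{eqn:h}
h(u)\le u^{q-1}\min(1,u)\min(1,uz_{q+1}),\qquad u\ge y_q.
\end{equation}
If $\alpha<q$, or if $\alpha=q$ and $z_{q+1}$ has a finite limit, then the integral tends to a positive finite number by dominated convergence.

Let finally $\alpha=q$ and $z:=z_{q+1}\to\infty$, and fix $\varepsilon\in(0,1)$. Note that $1/z\ge y_q$ eventually. By \eqref{eqn:h}, the ranges $u<1/(\varepsilon z)$ and $u>\varepsilon$ contribute $O(1)$ to the integral. Between them,
\[
(1-\varepsilon)^q\big(1-e^{-1/\varepsilon}\big)^n\le h(u)\,u^{-q}\le1.
\]
As $\varepsilon$ is arbitrary, the integral is asymptotically equal to $\log z$.
\end{proof}

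An $L$-\textit{function} is a real function, defined for large $s$, that is built from $s$ and real constants by finitely many arithmetic operations, exponentials and logarithms. By Hardy's theorem \cite{hardy}, it is eventually of constant sign and has a limit in $[-\infty,\infty]$. The Pareto, Student, Weibull, gamma, normal and lognormal tails are asymptotically equal to $L$-functions.

\begin{cor}\label{cor:hardy}
Let $\omega^*=\infty$, and let each $t_i$ be asymptotically equal to an $L$-function. Suppose that all moments of $\Theta$ are finite, or that $P(\Theta>\theta)\sim a\theta^{-\alpha}$ with $a,\alpha>0$. Then, for every $D$-norm in \eqref{eqn:archimax}, the ACDEC of every order exists.
\end{cor}

\begin{proof}
We have $t_i=\Phi(x_i)$. By Lemma \ref{lem:Phi} with $n=1$, $x_i$ is asymptotically equal to a constant multiple of $t_i$, $t_i^{1/\alpha}$ or $t_i/\log(1/t_i)$, and hence to an $L$-function. By \eqref{eqn:concave} we may replace the arguments of $\Phi$ in (A) by $L$-functions. These are eventually ordered and have convergent ratios. Lemma \ref{lem:Phi} shows that each function in (A) is asymptotically equal to a positive $L$-function. So (A) holds, and Theorem \ref{thm:archimax} applies.
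\end{proof}

This covers the Laplace transforms of the Clayton, Frank and Ali--Mikhail--Haq families, where $\Theta$ has all moments, and those of the Gumbel and Joe families, where it has a power tail.

\section{The Extended Fragility Index}\label{sec:fi}

We keep the copula \eqref{eqn:archimax} and assume in this section, in place of (A), that
\begin{equation}\label{eqn:equivalent}
\lim_{s\uparrow\omega^*}x_i(s)/x_1(s)=\gamma_i\in(0,\infty),\qquad1\le i\le d.
\end{equation}
This is true for identical margins. If $E(\Theta)<\infty$, it is condition \eqref{cond:C} with $\kappa=1$ and positive limits.

The \textit{covering number} $r=r(m)\in\set{1,\dots,m}$ is the least number of faces in an $m$-cover. Given $\Theta$, let $M_y$ be Poisson distributed with mean $\Theta y$, and put $\Lambda_r(y):=P(M_y\ge r)$.

\begin{lem}\label{lem:sibuya}
As $y\downarrow0$, the distribution of $M_y$ given $M_y\ge r$ converges weakly on the compact space $\set{r,r+1,\dots,\infty}$ if and only if $\Lambda_r$ is regularly varying at zero. The index $\beta$ then lies in $[0,r]$, and the limit $M$ satisfies
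\begin{equation}\label{eqn:sibuya}
P(M\ge n)=\prod_{j=r}^{n-1}\Big(1-\frac\beta j\Big),\qquad n\ge r.
\end{equation}
\end{lem}

\begin{proof}
For $0<\lambda\le1$, the variable $M_{\lambda y}$ is distributed like the number of successes in $M_y$ Bernoulli trials with parameter $\lambda$. Summing over the time $n$ of the $r$-th success, we find
\[
\frac{\Lambda_r(\lambda y)}{\Lambda_r(y)}=\lambda^r\sum_{n\ge r}\binom{n-1}{r-1}(1-\lambda)^{n-r}P(M_y\ge n\mid M_y\ge r).
\]
If the conditional distributions converge, then this ratio has a limit in $[\lambda^r,1]$ for every $\lambda$. This is regular variation, and the limit is $\lambda^\beta$ with $0\le\beta\le r$ by \cite[Theorem 1.4.1]{bgt}. Conversely, under regular variation every subsequential limit $M$ satisfies
\[
\lambda^{\beta-r}=\sum_{n\ge r}\binom{n-1}{r-1}(1-\lambda)^{n-r}P(M\ge n).
\]
Comparing coefficients with the binomial series in $1-\lambda$ gives \eqref{eqn:sibuya}.
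\end{proof}

We have $M=r$ for $\beta=r$ and $M=\infty$ for $\beta=0$. In between, $M$ has a shifted generalized Sibuya distribution \cite{kp}. Let $A_1,A_2,\dots$ be random sets, independent of each other and of $M$, with
\[
P(A_j=A)=w_{\bfg}(A)/\norm{\bfg}_D,\qquad\emptyset\ne A\subset[d].
\]

\begin{thm}\label{thm:fi}
\begin{itemize}
\item[(i)] Assume \eqref{eqn:archimax} and \eqref{eqn:equivalent}, put $r=r(m)$, and let $\Lambda_r$ be regularly varying at zero. Then the ACDEC of order $m$ is the distribution of $N^*:=\big\vert\bigcup_{j\le M}A_j\big\vert$ given $N^*\ge m$. In particular, $FI(m)=E(N^*\mid N^*\ge m)$.
\item[(ii)] Fix $\psi$, $m$ and a continuous df $F$. The Archimedean copulas generated by $\psi$, with all margins equal to $F$, have an ACDEC of order $m$ in every dimension $d\ge m$ if and only if $\Lambda_m$ is regularly varying at zero.
\end{itemize}
\end{thm}

\begin{proof}
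(i) Put $y=\norm{\bfx}_D$ and draw $M_y$ independent sets from the distribution $w_{\bfx}/\norm{\bfx}_D$. The family of distinct sets drawn is distributed like $\cR$, and $N_s\ge m$ forces $M_y\ge r$. By Lemma \ref{lem:weights}(i), the distribution of one draw converges to that of $A_1$. Each $i$ belongs to $A_1$ with probability $\gamma_i/\norm{\bfg}_D>0$. Hence the probability that $n$ draws cover $[d]$ tends to one as $n\to\infty$, uniformly for $s$ near $\omega^*$. By Lemma \ref{lem:sibuya}, the distribution of $N_s$ given $M_y\ge r$ therefore converges to that of $N^*$. By Lemma \ref{lem:weights}(ii), each face lies in a set of positive weight $w_{\bfg}$. So $P(N^*\ge m)>0$, and the assertion follows.

(ii) Here $r(m)=m$, and sufficiency follows from (i). For the converse, note that the $A_j$ are uniformly distributed singletons and that $y=d\,x_1(s)$ takes all small positive values. Let $M$ and $M'$ be two subsequential limits in Lemma \ref{lem:sibuya}, and apply the proof of (i) along the two sequences. It shows that the number of distinct values among $M$ uniform draws from $[d]$, conditioned to be at least $m$, has the same distribution as the corresponding number for $M'$. As $d\to\infty$, these distributions converge weakly to those of $M$ and $M'$, which thus coincide. By compactness and Lemma \ref{lem:sibuya}, $\Lambda_m$ is regularly varying.
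\end{proof}

If $\Theta$ has enough moments, the result can be written in terms of the $D$-norm alone. For $n\ge0$, with $0^0:=1$, put
\[
a_k^{(n)}:=\sum_{j=0}^k(-1)^{k-j+n}\binom{d-j}{k-j}\sum_{T\subset[d],\ \abs T=d-j}\Big\Vert\sum_{i\in T}\gamma_i\bfe_i\Big\Vert_D^n,\qquad1\le k\le d.
\]
The numbers $a_k^{(1)}$ are the coefficients $a_k$ of \cite{ft2}.

\begin{cor}\label{cor:power}
Assume \eqref{eqn:archimax} and \eqref{eqn:equivalent}. The covering number $r=r(m)$ is the least $n$ with $\sum_{k\ge m}a_k^{(n)}\ne0$. If $E(\Theta^r)<\infty$, in particular for every extreme value copula, then
\[
p_k^{(m)}=\frac{a_k^{(r)}}{\sum_{j=m}^da_j^{(r)}},\quad m\le k\le d,\qquad
FI(m)=\frac{\sum_{k=m}^dk\,a_k^{(r)}}{\sum_{k=m}^da_k^{(r)}}.
\]
\end{cor}

\begin{proof}
The set $A_1\cup\dots\cup A_n$ misses $T$ with probability $\big(1-\norm{\sum_{i\in T}\gamma_i\bfe_i}_D/\norm{\bfg}_D\big)^n$. Inclusion and exclusion, followed by the binomial theorem, gives
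\[
P\big(\abs{A_1\cup\dots\cup A_n}=k\big)=\sum_{l=0}^n\binom nl\frac{a_k^{(l)}}{\norm{\bfg}_D^l}.
\]
Let $k\ge m$. The left side vanishes for $n<r$, so $a_k^{(l)}=0$ for $l<r$ by induction. For $n=r$ the left side therefore equals $a_k^{(r)}/\norm{\bfg}_D^r$. Its sum over $k\ge m$ is positive, because each face lies in a set of positive weight.

If $E(\Theta^r)<\infty$, then $\Lambda_r(y)/y^r\to E(\Theta^r)/r!$ by dominated convergence. Hence $M=r$ in Theorem \ref{thm:fi}.
\end{proof}

\begin{exam}[Moving maxima on a cycle]
Let $Y_1,\dots,Y_d$, $d\ge4$, be independent with a common continuous df, and put $X_i:=\max(Y_i,Y_{i+1})$ with indices modulo $d$. Then $\bfX$ has the extreme value copula with $\norm{\bfx}_D=\frac12\sum_i\max(\abs{x_i},\abs{x_{i+1}})$, and $A_1$ is uniform on the $d$ pairs of neighbors. Thus $p_2^{(1)}=1$, and the formula of \cite{ft2} for $FI(3)$ reads $0/0$. We have $r(3)=2$. Two independent pairs cover three points with probability $2/d$ and four points with probability $(d-3)/d$. Consequently,
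\[
FI(3)=4-\frac2{d-1}.
\]
\end{exam}

\begin{exam}[Power tail]
Take an Archimedean copula with $P(\Theta>\theta)\sim a\theta^{-\alpha}$, identical margins and $m<d$. If $\alpha>m$, then $M=m$ and $FI(m)=m$. If $\alpha<m$, then dominated convergence in
\[
\Lambda_m(y)=\int_0^\infty P(\Theta>u/y)\,\frac{u^{m-1}e^{-u}}{(m-1)!}\,du
\]
gives $\beta=\alpha$. Now $P(M>m)=1-\alpha/m>0$, and so $FI(m)>m$. For $1<\alpha<m$ the system therefore has $FI(1)=1$, and yet $m$ exceedances are accompanied by further ones with positive limiting probability. This agrees with the tail orders found in \cite{huajoe}, see also \cite{df2}.
\end{exam}

\end{document}
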